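\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbf{X}}

\begin{document}

\begin{center}
{\Large On the Optimal Discretization Rate for the Set of Trajectories of Contractive Urysohn Control Systems with Limited Control Resources}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\textbf{Abstract.}
A control-affine system given by an Urysohn integral equation is studied, with controls in a ball of $L_q$, $1<q<\infty$. The data are Borel measurable, bounded at the zero state, and Lipschitz in the state with constants that make the equation a contraction. The integrals in the equation and in the resource constraint are replaced by averages over $N$ independent uniformly distributed nodes. It is proved that the expected Hausdorff distance in $L_p$, $\frac1p+\frac1q=1$, between the sets of trajectories of the original and the finite system is at most $CN^{-1/2}$ if $q>2$, and at most $C(\ln N/N)^{1/p}$ if $q\le 2$. The constant depends neither on the dimension of the domain nor on any continuity of the kernels in the independent variables. In the worst case, no method that reads the kernels at $N$ values of the integration variable has a better order, even if it chooses them adaptively. It is also shown that $\exp(C\varepsilon^{-2})$ trajectories with full consumption of the resource approximate all trajectories within $\varepsilon$, and that this exponent is sharp in the worst case.

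\section{Introduction}

The attainable sets and the optimal values of a control system are read off from its trajectories, so the approximate construction of the set of trajectories is a basic problem. For Urysohn integral equations with an $L_2$ bound on the controls, N.~Huseyin, A.~Huseyin and Guseinov \cite{hhg2} replaced the admissible controls by finitely many piecewise constant ones and proved convergence for suitably chosen discretization parameters (see \cite{hhg3} for Urysohn operators on $L_q$ balls). If the kernels are merely measurable, such parameters must be adapted to the individual kernel (Remark \ref{rem}). It is natural to ask whether one discretization can serve all measurable kernels, and what its best possible rate is.

The integral constraint is the main obstacle. A control may spend all of its resource on a very small set. It is proved in \cite{hhg1} that doing so changes the trajectory only slightly, and for bounded kernels the effect of a set of measure $\delta$ is of order $\delta^{1/p}$. But the small set may be a single node of a quadrature formula, or a region that contains no node. Thus a quadrature formula cannot be accurate for all controls separately. One can only hope that the set of trajectories converges as a whole.

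This paper answers the question for control-affine systems with Borel data which are bounded at the zero state, Lipschitz in the state and contractive. For $1<q<\infty$ and $\frac1p+\frac1q=1$ put
\begin{equation}\label{rho}
\rho_N=\left\{\begin{array}{ll} N^{-1/2} & \mbox{if } q>2,\\[1mm] \left(N^{-1}\ln N\right)^{1/p} & \mbox{if } q\le 2.\end{array}\right.
\end{equation}
With $N$ independent uniform nodes, the expected Hausdorff error is $O(\rho_N)$, and no method with $N$ nodes has a better worst-case order. For $q>2$ the whole set of trajectories is therefore found as accurately as a single Monte Carlo integral. For $q\le2$ the rate is the robustness modulus $\delta^{1/p}$ at $\delta=\ln N/N$. Our boundedness assumption is stronger than the integrability assumed in \cite{hhg1}, but integrability alone allows no uniform rate.

The closest earlier results are of three kinds. Monte Carlo methods for a single solution of a linear equation with a smooth kernel are studied in \cite{hm}, and sampled network equilibria and interventions in \cite{po}. For polynomial objectives in bounded discrete variables, the sampling of optimal values is studied in \cite{afkk}; the optimal order $N^{-1/2}$ for Max-Cut was obtained recently in \cite{bk} (see also \cite{bw,he}). Concentration of the resource does not occur in that problem. Finally, for a linear equation our problem is close to the approximation of the moments of linear functionals of a random vector \cite{rud,gr,rv}, where a logarithm appears for the same reason as here. In our case the functions whose moments are needed depend nonlinearly on a trajectory, which itself depends on the nodes. General estimates for nonlinear classes, such as \cite{sst}, lose further powers of $\ln N$. The main technical step is an inequality without this loss (Proposition \ref{main}).

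Section 2 contains the conditions and the auxiliary facts, and Section 3 the inequality just mentioned. The error estimate (Theorem \ref{upper}) and its consequences for full consumption and for optimal values are proved in Section 4. Section 5 shows that the rate is optimal (Theorem \ref{lower}). Section 6 determines the order of the logarithm of the number of trajectories needed for a given accuracy (Theorem \ref{entropy}).

\section{Preliminaries}

Let $\Omega\subset\R^k$ be a compact set of positive Lebesgue measure, and let $\mu$ be the Lebesgue measure on $\Omega$ normalized by $\mu(\Omega)=1$. For a Borel probability measure $\eta$ on $\Omega$ consider the system
\begin{equation}\label{sys}
x(\xi)=f(\xi,x(\xi))+\int_\Omega\left[K_1(\xi,s,x(s))+K_2(\xi,s,x(s))u(s)\right]d\eta(s),\qquad \xi\in\Omega,
\end{equation}
with state $x\in\R^n$ and control $u\in\R^m$. The original system corresponds to $\eta=\mu$. The symbol $\|\cdot\|$ stands for the Euclidean norm or the operator norm, $\|\cdot\|_{p,\eta}$ for the norm of $L_p(\eta)$, and $|I|$ for the cardinality of a set $I$. Fix $r>0$ and $q\in(1,\infty)$, and let $\frac1p+\frac1q=1$. The set $U(\eta)$ of admissible controls consists of the Borel functions $u:\Omega\to\R^m$ with $\|u\|_{q,\eta}\le r$. The following conditions are imposed.

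\vspace{2mm}

\textbf{2.A.} The functions $f$, $K_1$, $K_2$, with values in $\R^n$, $\R^n$, $\R^{n\times m}$, are Borel measurable. There is $M>0$ such that $\|f(\xi,0)\|\le M$ and $\|K_i(\xi,s,0)\|\le M$ for all $\xi,s\in\Omega$, $i=1,2$.

\vspace{2mm}

\textbf{2.B.} For all $\xi,s\in\Omega$, the functions $f(\xi,\cdot)$, $K_1(\xi,s,\cdot)$, $K_2(\xi,s,\cdot)$ are Lipschitz on $\R^n$ with constants $\kappa_0$, $\kappa_1$, $\kappa_2$ respectively.

\vspace{2mm}

\textbf{2.C.} $\kappa:=\kappa_0+\kappa_1+r\kappa_2<1$.

\vspace{2mm}

For constant Lipschitz coefficients, 2.C follows from the smallness condition of \cite{hhg1} after normalization of the measure. Outside Section 3, $C$ and $c$ denote positive constants that depend only on $n,m,q,r,M,\kappa_0,\kappa_1,\kappa_2$ and may change from line to line.

Write $T_{\eta,u}x$ for the right-hand side of (\ref{sys}). For $u\in U(\eta)$, H\"older's inequality gives
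\begin{equation}\label{contr}
\|T_{\eta,u}x(\xi)-T_{\eta,u}x'(\xi)\|\le\kappa_0\|x(\xi)-x'(\xi)\|+(\kappa_1+r\kappa_2)\|x-x'\|_{p,\eta}.
\end{equation}
Hence $T_{\eta,u}$ is a $\kappa$-contraction both in $L_p(\eta)$ and in the space of bounded Borel functions with the uniform norm. Its fixed point in the latter space is the trajectory generated by $u$. It takes values in the ball
\[
B=\{x\in\R^n:\|x\|\le\beta\},\qquad \beta=M(2+r)/(1-\kappa).
\]
Let $\X(\eta)$ be the set of all trajectories, and let $\X^*(\eta)$ be the set of those generated by controls with $\|u\|_{q,\eta}=r$. Thus $\X(\mu)$ is the set of integrable trajectories considered in \cite{hhg1}. For bounded kernels the robustness theorem of that paper takes the following form.

\begin{proposition}\label{rob}
If $\Omega$ has a Borel subset of $\eta$-measure $\delta>0$, then for every $x\in\X(\eta)$ there is $x'\in\X^*(\eta)$ with $\sup_\xi\|x(\xi)-x'(\xi)\|\le C\delta^{1/p}$.
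\end{proposition}

\begin{proof}
Let $u$ generate $x$. On the given subset replace $u$ by a constant vector, so that the new control $v$ has $\|v\|_{q,\eta}=r$. By H\"older's inequality, $\|x-T_{\eta,v}x\|\le 2r(M+\kappa_2\beta)\delta^{1/p}$ everywhere. It remains to use that $T_{\eta,v}$ is a contraction.
\end{proof}

Let $N\ge2$, let $s_1,\dots,s_N$ be independent points with law $\mu$, and let $\mu_N=\frac1N\sum_j\delta_{s_j}$. The points are almost surely distinct. For $\eta=\mu_N$ the values $x_i=x(s_i)$ solve the finite system
\begin{equation}\label{fin}
x_i=f(s_i,x_i)+\frac1N\sum_{j=1}^N\left[K_1(s_i,s_j,x_j)+K_2(s_i,s_j,x_j)u_j\right],\qquad \frac1N\sum_{j=1}^N\|u_j\|^q\le r^q .
\end{equation}
At any other point $\xi$, the value $x(\xi)$ is then found from the single equation (\ref{sys}), as in the Nystr\"om method.

Throughout, $\zeta_j$ and $\zeta_{jl}$ are independent symmetric random signs. Besides the inequalities of Khintchine and Hoeffding, three known facts are used.

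(i) \emph{Vector contraction} \cite{mau}. Let $\Theta$ be a set, let $v_j=(v_{jl}):\Theta\to\R^d$ be bounded, and let $\phi_j:\R^d\to\R$ be $1$-Lipschitz. Then $\E\sup_\theta\sum_j\zeta_j\phi_j(v_j(\theta))\le\sqrt2\,\E\sup_\theta\sum_{j,l}\zeta_{jl}v_{jl}(\theta)$. Consequently, if $\phi_j(0)=0$ and all $v_j$ vanish at some point of $\Theta$, then
\begin{equation}\label{maurer}
\E\sup_\theta\Big|\sum_j\zeta_j\phi_j(v_j(\theta))\Big|\le2\sqrt2\,\E\sup_\theta\sum_{j,l}\zeta_{jl}v_{jl}(\theta).
\end{equation}

(ii) \emph{Kahane's inequality} \cite{lt}. For vectors $b_j$ of a normed space and $1\le P<\infty$, one has $(\E\|\sum_j\zeta_jb_j\|^P)^{1/P}\le C_P\,\E\|\sum_j\zeta_jb_j\|$, where $C_P$ depends only on $P$.

(iii) \emph{Bounded differences} \cite{blm}. If a function $R$ of $L$ random signs changes by at most $2t$ when one sign is changed, then $\mathbb P\{R>\E R+t\sqrt{2L\ell}\}\le e^{-\ell}$ for every $\ell\ge0$.

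\section{An Inequality for Random Sums}

Let $\T=\{1,\frac12,\frac14,\dots\}$ and $A\ge1$, and let $\Sigma$ be a nonempty set with $|\Sigma|\le A$. A \emph{word} is a finite, possibly empty, sequence of letters $(j,\sigma,t)\in\{1,\dots,N\}\times\Sigma\times\T$. We consider a nonempty set $G\subset[0,1]^N$ with two properties.

\vspace{2mm}

\textbf{3.A.} For every $I\subset\{1,\dots,N\}$ and every $1$-Lipschitz function $\phi$ with $\phi(0)=0$,
\[
\E\sup_{\gamma\in G}\Big|\sum_{j\in I}\zeta_j\phi(\gamma_j)\Big|\le A\sqrt{|I|}.
\]

\textbf{3.B.} A vector $\hat\gamma^W\in\R^N$ is assigned to each word $W$. For each $\gamma\in G$ there is a function $D_\gamma\ge0$ on words, with $D_\gamma(\emptyset)\le A$, such that the following holds. If $t\in\T$ and $|\gamma_j-\hat\gamma^W_j|>t$, then for some $\sigma\in\Sigma$, appending $(j,\sigma,t)$ to $W$ lowers $D_\gamma$ by at least $t^2$.

\vspace{2mm}

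Thus a word is a list of corrections, and a correction of size $t$ costs $t^2$ out of a total of $A$. Describing a function by the mistakes of a learning rule is an idea of Littlestone and Warmuth \cite{lw}. In this section $C$ depends only on $A$ and $p$.

\begin{proposition}\label{net}
Let 3.B hold, and let $t\in\T$, $0<\theta\le1$ and $\emptyset\ne G'\subset G$. There is $G''\subset G'$ with $\ln|G''|\le Ct^{-2}\ln(2/\theta)$ such that every $\gamma\in G'$ is close to some $\gamma''\in G''$, in the sense that $|\gamma_j-\gamma_j''|\le2t$ for all but at most $2\theta N$ indices $j$.
\end{proposition}

\begin{proof}
Call $W$ good for $\gamma$ if $|\gamma_j-\hat\gamma_j^W|>t$ for at most $\theta N$ indices. Put $L=\lfloor At^{-2}\rfloor$ and draw $L$ letters $(j,\sigma,t)$, with $j$ and $\sigma$ independent and uniform. While the current prefix is not good, the next letter lowers $D_\gamma$ by at least $t^2$ with conditional probability at least $\theta/A$. After $L$ such steps $D_\gamma<t^2$, and then the word is good by 3.B. Hence a prefix whose length is chosen uniformly from $\{0,\dots,L\}$ is good for $\gamma$ with probability at least $(\theta/A)^L/(L+1)$.

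Two vectors that share a good word are close. So a family in which no two vectors are close has at most $(L+1)(A/\theta)^L$ members. Take for $G''$ a maximal such family in $G'$.
\end{proof}

Put $|\gamma|_p=(\frac1N\sum_j\gamma_j^p)^{1/p}$.

\begin{proposition}\label{main}
Let $1<p<\infty$ and $N\ge2$, and let $G$ satisfy 3.A and 3.B. Then
\[
\E\sup_{\gamma\in G}\frac{\left|\frac1N\sum_j\zeta_j\gamma_j^p\right|}{(|\gamma|_p+\rho_N)^{p-1}}\le C\rho_N .
\]
\end{proposition}

\begin{proof}
For $t\in\T$ and $v\ge0$ let
\[
\chi_t(v)=\frac{\min\{v,t\}^p-\min\{v,t/2\}^p}{p\,t^{p-1}} .
\]
This function is $1$-Lipschitz, takes values in $[0,t]$ and vanishes on $[0,t/2]$. Moreover,
\begin{equation}\label{levels}
v^p=p\sum_{t\in\T}t^{p-1}\chi_t(v),\qquad 0\le v\le1 .
\end{equation}
Put $R(t,I)=\sup_{\gamma\in G}|\sum_{j\in I}\zeta_j\chi_t(\gamma_j)|$.

Suppose that a countable family of triples $(t,I,\ell)$, independent of the signs, satisfies $\ell\ge0$ and $\sum e^{-\ell}\le C$. By 3.A, the bounded differences inequality and a union bound, with probability at least $1-Ce^{-\tau}$ all triples satisfy $R(t,I)\le\sqrt{|I|}\,(A+t\sqrt{2(\ell+\tau)})$. Hence there is a random variable $\Lambda$ with $\E\Lambda\le C$ such that
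\begin{equation}\label{union}
R(t,I)\le\Lambda\sqrt{|I|}\,\big(1+t\sqrt\ell\,\big)\quad\mbox{for all triples of the family.}
\end{equation}
We choose the family differently in two cases.

\vspace{1mm}
\emph{Case $p\ge2$.} Let $\T_N=\{t\in\T:t\ge\rho_N\}$, so that $|\T_N|\le C\ln N$. Use only the letters $(j,\sigma,t/8)$ with $t\in\T_N$. Their number $H$ satisfies $\ln(2H)\le C\ln N$. For $t\in\T_N$ and a word $W$ of length $|W|$ put
\[
I(t,W)=\{j:\hat\gamma_j^W>3t/8\},\qquad \ell(t,W)=\ln(1/t)+|W|\ln(2H).
\]
Then $\sum e^{-\ell}\le4$, so (\ref{union}) applies.

Fix $\gamma\in G$. Start from the empty word and run through $t\in\T_N$ in decreasing order. At stage $t$, as long as some coordinate of $\gamma-\hat\gamma^W$ exceeds $t/8$ in absolute value, append a letter $(j,\sigma,t/8)$ given by 3.B. If $L_t$ letters are appended at stage $t$, then $\sum_tL_tt^2\le64A$. Let $W_t$ be the word at the end of stage $t$. Since $|W_t|=\sum_{t'\ge t}L_{t'}$, we get $\sum_tt^2|W_t|\le\frac43\cdot64A$. Therefore
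\begin{equation}\label{code}
\sum_{t\in\T_N}\big(1+t^2\ell(t,W_t)\big)\le C\ln N .
\end{equation}
The set $I_t=I(t,W_t)$ contains $\{j:\gamma_j>t/2\}$ and is contained in $\{j:\gamma_j>t/4\}$. As $2p-2\ge p$,
\begin{equation}\label{mass}
\sum_{t\in\T_N}t^{2p-2}|I_t|\le\sum_j\ \sum_{t\in\T,\ t<4\gamma_j}t^p\le CN|\gamma|_p^p .
\end{equation}
The terms of (\ref{levels}) with $t<\rho_N$ add up to at most $\rho_N^p$. So (\ref{union}), the Cauchy--Schwarz inequality, (\ref{code}) and (\ref{mass}) give
\[
\Big|\frac1N\sum_j\zeta_j\gamma_j^p\Big|\le\rho_N^p+\frac pN\sum_{t\in\T_N}t^{p-1}R(t,I_t)\le\rho_N^p+C\Lambda\sqrt{\frac{\ln N}N}\,|\gamma|_p^{p/2}.
\]
Since $\sqrt{\ln N/N}=\rho_N^{p/2}$ and $p\ge2$, the right-hand side is at most $(1+C\Lambda)\rho_N(|\gamma|_p+\rho_N)^{p-1}$.

\vspace{1mm}
\emph{Case $1<p<2$.} For $t,\pi\in\T$ let $G(t,\pi)$ be the set of $\gamma\in G$ with at most $\pi N$ coordinates greater than $t/4$. Only the nonempty sets are considered. For $i=0,1,\dots$ put
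\[
\delta_i=2^{-i}t/32,\qquad b_i=t/2-2^{-i}t/4 .
\]
Proposition \ref{net} gives sets $G_i\subset G(t,\pi)$ with
\[
\ln|G_i|\le C4^it^{-2}\big(i+\ln(2/\pi)\big)
\]
and with the following property. For every $\gamma\in G(t,\pi)$ there is $\gamma^i\in G_i$ such that $|\gamma_j-\gamma_j^i|\le\delta_i$ outside a set $E_i$ of at most $16^{-i}\pi N$ indices.

To each tuple $(t,\pi,i,\gamma^0,\dots,\gamma^i)$ with $\gamma^l\in G_l$ assign
\[
I_i=J_i\setminus\bigcup_{l<i}J_l,\quad\mbox{where } J_l=\{j:\gamma_j^l>b_l\},\qquad \ell=\ln\frac1{t\pi}+i+\sum_{l\le i}\ln|G_l| .
\]
Then $\sum e^{-\ell}\le C$, so (\ref{union}) applies, and $t\sqrt\ell\le C2^i\sqrt{i+\ln(2/\pi)}$.

Now fix $\gamma\in G(t,\pi)$ and take its approximations $\gamma^i$. We have $|I_0|\le\pi N$, because $\gamma^0\in G(t,\pi)$ and $b_0=t/4$. For $i\ge1$ we have $b_i-b_{i-1}>\delta_i+\delta_{i-1}$, and so $I_i\subset J_i\setminus J_{i-1}\subset E_i\cup E_{i-1}$. Thus $|I_i|\le17\cdot16^{-i}\pi N$ for all $i$. For large $i$ the set $E_i$ is empty, and always $b_i+\delta_i<t/2$. Hence the disjoint sets $I_i$ cover $\{j:\gamma_j>t/2\}$. By (\ref{union}),
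\begin{equation}\label{margin}
\Big|\sum_j\zeta_j\chi_t(\gamma_j)\Big|\le\sum_iR(t,I_i)\le C\Lambda\sqrt{\pi N}\sum_i2^{-i}\sqrt{i+\ln(2/\pi)}\le C\Lambda\sqrt{N\pi\ln(2/\pi)} .
\end{equation}

Let $\gamma\in G$ with $a=|\gamma|_p>0$. By Chebyshev's inequality, for each $t$ we have $\gamma\in G(t,\pi)$ with some $\pi\le2\min\{1,(4a/t)^p\}$. Since $p<2$, we can fix $\alpha$ with $(p-1)/p<\alpha<1/2$. Then $\sqrt{\pi\ln(2/\pi)}\le C\pi^\alpha$, and (\ref{levels}) and (\ref{margin}) give
\[
\Big|\frac1N\sum_j\zeta_j\gamma_j^p\Big|\le\frac{C\Lambda}{\sqrt N}\sum_{t\in\T}t^{p-1}\min\{1,(a/t)^{p\alpha}\}\le\frac{C\Lambda}{\sqrt N}\,a^{p-1}.
\]
Taking expectations finishes both cases.
\end{proof}

Estimate (\ref{code}) plays the part that Talagrand's ellipsoid theorem \cite{tal} plays for linear classes. Estimate (\ref{margin}) has the form of the sharp margin bound for half-spaces in \cite{ls}.

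\section{Convergence of the Sets of Trajectories}

Fix $P=\max\{p,2,n+1\}$ and let $\frac1P+\frac1Q=1$, so that $1<Q\le q$. Let $K=[K_1\ K_2]$ be the $n\times(m+1)$ matrix formed by the two kernels. For $\xi\in\Omega$ and $y\in\R^n$, solve the equation $x=f(\xi,x)+y$ and let $\Phi(\xi,y)$ be the point of $B$ nearest to the solution. The function $\Phi$ is Borel, and it is Lipschitz in $y$ with constant $(1-\kappa_0)^{-1}$.

For a Borel probability measure $\nu$ on $\Omega$, let $\mathcal Y(\nu)$ be the set of functions
\[
y(\xi)=\int_\Omega K(\xi,s,z(s))\,w(s)\,d\nu(s),
\]
where $z:\Omega\to B$ and $w:\Omega\to\R^{m+1}$ are Borel and $\|w\|_{Q,\nu}\le3(1+r)$. Taking $z=x$ and $w=(1,u)\,d\eta/d\nu$, we see that
\begin{equation}\label{incl}
\X(\eta)\subset\{\Phi(\cdot,y(\cdot)):y\in\mathcal Y(\nu)\}\qquad\mbox{whenever }\eta\le3\nu .
\end{equation}
Let $\mathcal G(\nu)$ be the set of functions $g=(g_1,g_2):\Omega\to\R\times\R^m$ of the form
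\[
g(s)=\int_\Omega K\big(\xi,s,\Phi(s,y(s))\big)^{T}\psi(\xi)\,d\nu(\xi),\qquad y\in\mathcal Y(\nu),\quad\|\psi\|_{Q,\nu}\le3 .
\]
Both sets contain the zero function. There is a constant $C_0\ge1$ with $\|g(s)\|\le C_0$ for all such $g$ and $s$. It is essential that $C_0$ and the constants in the next three propositions do not depend on $\nu$.

\begin{proposition}\label{lin}
There are a probability space $(Z,\omega)$ and jointly measurable functions $a_1,\dots,a_n$ on $\Omega\times Z$, bounded by $C$, with the following property. For every $y\in\mathcal Y(\nu)$ there is $\varphi\in L_Q(\omega)$ with $\|\varphi\|_{Q,\omega}\le C$ and
\[
y_i(\xi)=\langle\varphi,a_i(\xi,\cdot)\rangle\qquad\mbox{for all }\xi\in\Omega,\ i=1,\dots,n .
\]
\end{proposition}

\begin{proof}
Let $Z$ be the disjoint union of $(n+1)(m+1)$ copies of $\Omega\times B$. Let $\omega$ be the product of $\nu$ and Lebesgue measure on each copy, normalized to total mass one. Consider bounded Borel functions $F:\Omega\times B\to\R^{m+1}$ which are Lipschitz in $x$, uniformly in $s$. The components of $F$ and their first derivatives in $x$ form one scalar function $F^\nabla$ on $Z$.

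Since $P>n$, Morrey's inequality gives $\max_{x\in B}\|F(s,x)\|\le C\|F(s,\cdot)\|_{W^{1,P}(B)}$. Hence, for $z$ and $w$ as in the definition of $\mathcal Y(\nu)$,
\[
\Big|\int_\Omega\langle F(s,z(s)),w(s)\rangle\,d\nu(s)\Big|\le C\|F^\nabla\|_{P,\omega}.
\]
By the Hahn--Banach theorem this integral equals $\langle\varphi,F^\nabla\rangle$ for all $F$, with one $\varphi$ of norm at most $C$. Let $a_i(\xi,\cdot)=F^\nabla$, where $F$ is the $i$-th row of $K(\xi,\cdot,\cdot)$. If the derivatives are defined as upper limits of difference quotients along a fixed sequence, then $a_i$ is bounded and jointly measurable.
\end{proof}

\begin{proposition}\label{rad}
For arbitrary points $s_1,\dots,s_L\in\Omega$ and every $1$-Lipschitz function $\phi:\R^{m+1}\to\R$ with $\phi(0)=0$,
\[
\E\sup_{g\in\mathcal G(\nu)}\Big|\sum_{j=1}^L\zeta_j\phi(g(s_j))\Big|\le C\sqrt L .
\]
\end{proposition}

\begin{proof}
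By Proposition \ref{lin} and Khintchine's inequality,
\begin{equation}\label{rady}
\E\sup_{y\in\mathcal Y(\nu)}\sum_{j,i}\zeta_{ji}\,y_i(s_j)\le C\,\E\Big\|\sum_{j,i}\zeta_{ji}\,a_i(s_j,\cdot)\Big\|_{P,\omega}\le C\sqrt L .
\end{equation}
The points need not be distinct here. For $\xi\in\Omega$ and $i\le n$ put
\[
R_i(\xi)=\sup_{y\in\mathcal Y(\nu)}\Big|\sum_{j,l}\zeta_{jl}\,K_{il}\big(\xi,s_j,\Phi(s_j,y(s_j))\big)\Big| .
\]
For $y=0$, the absolute value of the sum has mean at most $C\sqrt L$. Subtract this sum and apply (\ref{maurer}), with the pairs $(j,l)$ as indices, and then (\ref{rady}). This gives $\E R_i(\xi)\le C\sqrt L$. By Kahane's inequality in the space of bounded functions on $\mathcal Y(\nu)$, also $\E R_i(\xi)^P\le CL^{P/2}$. Finally, by (\ref{maurer}) and H\"older's inequality, the quantity to be estimated is at most
\[
2\sqrt2\,\E\sup_{g\in\mathcal G(\nu)}\sum_{j}\langle(\zeta_{jl})_l,g(s_j)\rangle\le C\sum_{i=1}^n\E\|R_i\|_{P,\nu}\le C\sqrt L . \qedhere
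\]
\end{proof}

\begin{proposition}\label{learn}
For arbitrary points $s_1,\dots,s_N\in\Omega$, the set
\[
G=\big\{\big(\|g_2(s_j)\|/C_0\big)_{j=1}^N:g\in\mathcal G(\nu)\big\}
\]
satisfies 3.A and 3.B with a constant $A\le C$.
\end{proposition}

\begin{proof}
Property 3.A follows from Proposition \ref{rad}. For 3.B we run two coupled copies of the $P$-norm perceptron rule of \cite{gls}.

In a scalar space $L_P$, put $v^*=\|v\|_P^{2-P}|v|^{P-1}\operatorname{sgn}v\in L_Q$, with $0^*=0$. Since $P\ge2$, the standard smoothness inequality
\[
\tfrac12\|v+a\|_P^2\le\tfrac12\|v\|_P^2+\langle v^*,a\rangle+\tfrac{P-1}2\|a\|_P^2
\]
holds. For $\varphi\in L_Q$ let $D(\varphi,v)=\frac12\|\varphi\|_Q^2+\frac12\|v\|_P^2-\langle\varphi,v\rangle\ge0$. If $\|a\|_P\le A_0$ and $\langle\varphi-v^*,a\rangle\ge\delta>0$, then
\begin{equation}\label{step}
D\Big(\varphi,\,v+\frac{\delta\,a}{(P-1)A_0^2}\Big)\le D(\varphi,v)-\frac{\delta^2}{2(P-1)A_0^2}.
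\end{equation}

Regard $L_P(\nu;\R^n)$ as a scalar $L_P$ space over $n$ copies of $\Omega$. To every word we attach a pair $(v,\tilde v)\in L_P(\omega)\times L_P(\nu;\R^n)$, starting with $(0,0)$ for the empty word. Given the pair, define
\[
\hat x_j=\Phi\Big(s_j,\big(\langle v^*,a_i(s_j,\cdot)\rangle\big)_{i=1}^n\Big),\qquad \hat\gamma_j^W=\frac1{C_0}\Big\|\big(\langle\tilde v^*,b_{jl}\rangle\big)_{l=1}^m\Big\|,
\]
where $b_{jl}$ is the $l$-th column of $K_2(\cdot,s_j,\hat x_j)$. The $L_P$ norms of all $a_i(s_j,\cdot)$ and $b_{jl}$ are bounded by some $A_0\le C$.

Let $\gamma\in G$ come from $y$ and $\psi$, and let $\varphi$ represent $y$ as in Proposition \ref{lin}. Since $K_2$ and $\Phi$ are Lipschitz,
\[
|\gamma_j-\hat\gamma_j^W|\le C\max_i\big|\langle\varphi-v^*,a_i(s_j,\cdot)\rangle\big|+C\max_l\big|\langle\psi-\tilde v^*,b_{jl}\rangle\big| .
\]
So, if $|\gamma_j-\hat\gamma_j^W|>t$, one of the $2(n+m)$ numbers
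\[
\langle\varphi-v^*,\pm a_i(s_j,\cdot)\rangle,\qquad\langle\psi-\tilde v^*,\pm b_{jl}\rangle
\]
is at least $ct$. Let $\Sigma$ index these $2(n+m)$ possibilities. Appending $(j,\sigma,t)$ means making the step in (\ref{step}) with $\delta=ct$, in the component and the direction named by $\sigma$. This rule does not involve $\gamma$. By (\ref{step}), a sufficiently large constant multiple of $D(\varphi,v)+D(\psi,\tilde v)$ can be taken as $D_\gamma$.
\end{proof}

Let $h_N$ be the Hausdorff distance for the seminorm $\max\{\|\cdot\|_{p,\mu},\|\cdot\|_{p,\mu_N}\}$. It controls the error both in $L_p(\mu)$ and at the nodes.

\begin{theorem}\label{upper}
Let Conditions 2.A--2.C hold, let $1<q<\infty$ and $N\ge2$, and let $\rho_N$ be given by (\ref{rho}). Then
\[
\E\,h_N\big(\X(\mu),\X(\mu_N)\big)\le C\rho_N ,
\]
where $C$ depends only on $n,m,q,r,M,\kappa_0,\kappa_1,\kappa_2$.
\end{theorem}

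\begin{proof}
For a bounded Borel function $g=(g_1,g_2)$ put
\[
S_\eta(g)=\sup_{u\in U(\eta)}\int_\Omega\big(g_1+\langle g_2,u\rangle\big)d\eta=\int_\Omega g_1\,d\eta+r\|g_2\|_{p,\eta}.
\]
Let $\bar\mu=(\mu+\mu_N)/2$. Let $\mathcal G_N$ be the set of functions
\begin{equation}\label{gN}
g(s)=\int_\Omega K(\xi,s,x(s))^T\psi(\xi)\,d\bar\mu(\xi),\qquad x\in\X(\mu)\cup\X(\mu_N),\quad\|\psi\|_{Q,\bar\mu}\le1,
\end{equation}
and put $\Delta=\sup_{g\in\mathcal G_N}|S_\mu(g)-S_{\mu_N}(g)|$.

\vspace{1mm}
\emph{Step 1. Reduction to $\Delta$.} This is the stability argument for set-valued contractions (compare \cite{lim}). Let $\eta$ be one of the measures $\mu,\mu_N$, let $\eta'$ be the other, and let $x\in\X(\eta)$. The set $\{T_{\eta',v}x:v\in U(\eta')\}$ is convex. For $\|\psi\|_{Q,\bar\mu}\le1$ and $g$ as in (\ref{gN}), Fubini's theorem gives
\[
\int_\Omega\langle\psi,x\rangle\,d\bar\mu-\sup_{v\in U(\eta')}\int_\Omega\langle\psi,T_{\eta',v}x\rangle\,d\bar\mu\le S_\eta(g)-S_{\eta'}(g)\le\Delta .
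\]
By the separation theorem, for every $\varepsilon>0$ there is $v\in U(\eta')$ with $\|x-T_{\eta',v}x\|_{P,\bar\mu}\le\Delta+\varepsilon$.

Put $\|\cdot\|_*=\max\{\|\cdot\|_{P,\mu},\|\cdot\|_{P,\mu_N}\}\le2\|\cdot\|_{P,\bar\mu}$. By (\ref{contr}), $T_{\eta',v}$ is a $\kappa$-contraction for $\|\cdot\|_*$. So its fixed point $x'\in\X(\eta')$ satisfies $\|x-x'\|_*\le2(\Delta+\varepsilon)/(1-\kappa)$. As $P\ge p$,
\begin{equation}\label{red}
h_N\big(\X(\mu),\X(\mu_N)\big)\le2\Delta/(1-\kappa).
\end{equation}

\vspace{1mm}
\emph{Step 2. A single function.} Let $\mu_N'$ be the empirical measure of an independent sample $s_1',\dots,s_N'$, and let $\E'$ be the expectation over it. For a fixed $g$ bounded by $C_0$ we claim that
\begin{equation}\label{single}
\E'|S_{\mu_N'}(g)-S_\mu(g)|\le C\rho_N .
\end{equation}
The term with $g_1$ contributes at most $C_0N^{-1/2}$. Let $\gamma=\|g_2\|/C_0$, $a=\|\gamma\|_{p,\mu}$ and $b=\|\gamma\|_{p,\mu_N'}$. We may assume that $a>0$. Then
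\[
\E'|b^p-a^p|\le N^{-1/2}\Big(\int_\Omega\gamma^{2p}d\mu\Big)^{1/2}.
\]
If $p<2$, then $\int\gamma^{2p}\le\int\gamma^{2p-2}\le a^{2p-2}$ and $|b-a|\le|b^p-a^p|/a^{p-1}$, so $\E'|b-a|\le N^{-1/2}$. If $p\ge2$, then $\int\gamma^{2p}\le a^p$ and $|b-a|^{p/2}\le|b^p-a^p|/a^{p/2}$, so $\E'|b-a|\le N^{-1/p}$. This proves (\ref{single}).

\vspace{1mm}
\emph{Step 3. Symmetrization.} The class $\mathcal G_N$ depends on the nodes. As in \cite{cehs}, we embed it in a class that is symmetric in the two samples. Put
\[
\nu=(\mu+\mu_N+\mu_N')/3,\qquad \Delta'=\sup_{g\in\mathcal G(\nu)}|S_{\mu_N}(g)-S_{\mu_N'}(g)| .
\]
By (\ref{incl}) and the inequality $\bar\mu\le\frac32\nu$, we have $\mathcal G_N\subset\mathcal G(\nu)$ for every value of the second sample. Applying (\ref{single}) to each $g\in\mathcal G_N$ gives
\begin{equation}\label{ghost}
\Delta\le\E'\Delta'+C\rho_N .
\end{equation}

Here $\Delta'$ is measurable. Indeed, when the $2N$ nodes are distinct, the parameters $(z,w,\psi)$ of $g$ can be regarded as elements of $L_P\times L_Q\times L_Q$ over one fixed measure space, the disjoint union of $\Omega$ and $2N$ atoms. The function $g$ is Borel in the nodes and depends continuously on the parameters in the uniform norm. So a countable supremum suffices. The left-hand side of (\ref{red}) is measurable for the same reason.

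Exchange $s_j$ and $s_j'$ whenever $\zeta_j=-1$, and let $\eta,\eta'$ be the two resulting empirical measures. This changes neither $\nu$ nor the joint law of the samples. Thus it is enough to prove, for fixed nodes and with the expectation taken over the signs, that
\begin{equation}\label{goal}
\E\sup_{g\in\mathcal G(\nu)}|S_\eta(g)-S_{\eta'}(g)|\le C\rho_N .
\end{equation}
We have $\int g_1\,d(\eta-\eta')=\frac1N\sum_j\zeta_j(g_1(s_j)-g_1(s_j'))$, and by Proposition \ref{rad} this term contributes at most $CN^{-1/2}$. For the other term put
\[
\gamma_j=\frac{\|g_2(s_j)\|}{C_0},\quad\gamma_j'=\frac{\|g_2(s_j')\|}{C_0},\quad a=\frac{\|g_2\|_{p,\eta}}{C_0},\quad a'=\frac{\|g_2\|_{p,\eta'}}{C_0},\quad b=\max\{a,a'\}.
\]
Then
\[
a^p+a'^p=|\gamma|_p^p+|\gamma'|_p^p,\qquad a^p-a'^p=\frac1N\sum_j\zeta_j\big(\gamma_j^p-\gamma_j'^p\big).
\]
If $b\le\rho_N$, then $|a-a'|\le\rho_N$. Otherwise both $|\gamma|_p+\rho_N$ and $|\gamma'|_p+\rho_N$ are at most $3b$, and $|a-a'|\le|a^p-a'^p|/b^{p-1}$. In either case
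\[
|a-a'|\le\rho_N+3^{p-1}\left(\frac{|\frac1N\sum_j\zeta_j\gamma_j^p|}{(|\gamma|_p+\rho_N)^{p-1}}+\frac{|\frac1N\sum_j\zeta_j\gamma_j'^p|}{(|\gamma'|_p+\rho_N)^{p-1}}\right).
\]
Propositions \ref{learn} and \ref{main}, applied to each of the two samples, give (\ref{goal}). Together with (\ref{red}) and (\ref{ghost}), this proves the theorem.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{upper}, the same estimate holds if either set, or both, is replaced by the corresponding set $\X^*$ of trajectories with full consumption.
\end{corollary}

\begin{proof}
Apply Proposition \ref{rob} with arbitrarily small $\delta$ for $\mu$, and with $\delta=1/N$ for $\mu_N$. Note that $N^{-1/p}\le C\rho_N$.
\end{proof}

\begin{corollary}
Let the assumptions of Theorem \ref{upper} hold. Let $F_1:\Omega\times\R^n\to\R^d$ and $F_2:\Omega\times\R^n\to\R^{d\times m}$ be Borel functions which are bounded at $x=0$ and Lipschitz in $x$, uniformly in $s$. Let $\mathbf A(\eta)\subset\R^d$ be the set of outputs
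\[
\int_\Omega\left[F_1(s,x(s))+F_2(s,x(s))u(s)\right]d\eta(s),\qquad u\in U(\eta),
\]
where $x$ is the trajectory generated by $u$. Then the expected Hausdorff distance between $\mathbf A(\mu)$ and $\mathbf A(\mu_N)$ is at most $C'\rho_N$. The constant $C'$ depends also on $d$ and on the bounds and Lipschitz constants of $F_1,F_2$. In particular, for $d=1$ the optimal value of the finite problem (\ref{fin}) with this cost differs from that of the original problem by at most $C'\rho_N$ in the mean.
\end{corollary}

\begin{proof}
Adjoin $\delta$ times the output to the state, as $d$ components which are constant in $\xi$. For small $\delta>0$ the enlarged system satisfies 2.A--2.C, and Theorem \ref{upper} applies to it.
\end{proof}

\section{Sharpness of the Rate}

A \emph{method with $N$ nodes} knows $f$, $q$ and $r$. It chooses points $s_1,\dots,s_N$ one after another and, after each choice, receives the entire functions $K_1(\cdot,s_j,\cdot)$ and $K_2(\cdot,s_j,\cdot)$. The choices may be random and may depend on the information already received. It then returns a nonempty set $\hat\X\subset L_p(\mu)$. Its error is $\E\,h_{L_p}(\X(\mu),\hat\X)$, where $h_{L_p}$ is the Hausdorff distance in $L_p(\mu)$ and is assumed to be measurable. The construction of $\X(\mu_N)$ is such a method.

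Call a system \emph{elementary} if $\Omega=[0,1]$, $n=m=r=1$, $f=0$, and the kernels are Borel, independent of $x$ and bounded by $1$. Elementary systems satisfy 2.A--2.C with $M=1$ and $\kappa=0$.

\begin{theorem}\label{lower}
Let $1<q<\infty$ and $N\ge2$. For every method with $N$ nodes there is an elementary system on which its error is at least $c\rho_N$, where $c>0$ depends only on $q$.
\end{theorem}

\begin{proof}
We choose the system at random from a finite family and bound the average error from below. By Fubini's theorem it is enough to consider deterministic methods.

\vspace{1mm}
\emph{Case $q>2$.} This is Bakhvalov's argument \cite{bak}. Let $K_2=0$. Divide $[0,1]$ into $2N$ equal cells, and let $K_1(\xi,s)=\zeta_b$ for $s$ in the $b$-th cell. The only trajectory is the constant $\frac1{2N}\sum_b\zeta_b$. Given the information received, at least $N$ of the signs are still independent and symmetric. By symmetry and Khintchine's inequality, the expected distance from the trajectory to any chosen element of $\hat\X$ is at least $cN^{-1/2}$.

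\vspace{1mm}
\emph{Case $q\le2$.} We use the coupon collector effect, as in \cite[Proposition 3.9]{rv}. Put $D=\lceil4N/\ln N\rceil\le5N/\ln N$. Divide $[0,1]$ into $L\ge N$ equal cells and give them independent uniform colours from $\{1,\dots,D\}$. Take $L$ so large that, with probability at least $3/4$, every colour occupies a set of measure at least $1/(2D)$.

Let $e_1,e_2,\dots$ be the Rademacher functions on $[0,1]$. Independently for each colour $i$, choose $\tilde e_i$ uniformly from $\{e_{2i-1},e_{2i}\}$. Put $K_1=0$, and put $K_2(\xi,s)=\tilde e_i(\xi)$ if $s$ has colour $i$.

We may assume that the method visits $N$ distinct cells. Their colours are independent and uniform. The number $Y$ of colours that it does not meet satisfies
\[
\E Y=D(1-1/D)^N\ge De^{-2N/D}\ge4\sqrt N/\ln N\ge4 .
\]
The events that different colours are missed are negatively correlated, so $\operatorname{Var}Y\le\E Y$ and $\mathbb P\{Y=0\}\le1/4$. Let $\mathcal E$ be the event that some colour is missed and every colour has measure at least $1/(2D)$. Then $\mathbb P(\mathcal E)\ge1/2$.

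On $\mathcal E$, let $i$ be the first missed colour, and replace $\tilde e_i$ by the other element of its pair. This is a measure-preserving involution of $\mathcal E$, and it changes neither the information received nor $\hat\X$. Let $\delta\ge1/(2D)$ be the measure of colour $i$. The control that equals $\delta^{-1/q}$ on this colour and zero elsewhere is admissible. In the first system it generates the trajectory $\delta^{1/p}\tilde e_i$, whereas all trajectories of the second system are orthogonal to $\tilde e_i$. Since $p\ge2$, the two sets of trajectories are at distance at least $(2D)^{-1/p}$ in $L_p$. By the triangle inequality the two errors add up to at least this number. So the average error is at least $\frac14(2D)^{-1/p}\ge c\rho_N$.
\end{proof}

\begin{remark}\label{rem}
Neither the randomness of the nodes nor the boundedness of the kernels can simply be omitted.

(a) A deterministic method cannot distinguish the zero system from the one with $K_2=0$ in which $K_1$ vanishes at the chosen nodes and equals $1$ elsewhere. Its worst-case error is therefore at least $1/2$. A fixed finite family of controls fails too. For $K_1=0$ and $K_2(\xi,s)=e_l(s)$, the trajectories generated by that family tend to zero as $l\to\infty$, while $\X(\mu)$ consists of all constants in $[-1,1]$.

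(b) Let $K_1=0$. Divide $[0,1]$ into cells of length $\delta$, and let $K_2(\xi,s)=\delta^{-1/p}$ for $s$ in one randomly chosen cell and $K_2=0$ otherwise. The kernel has $L_p$ norm $1$, and $\X(\mu)$ again consists of all constants in $[-1,1]$. A method with $N$ nodes distinguishes this system from the zero system with probability at most $N\delta$. Letting $\delta\to0$ shows that an $L_p$ bound on the kernels gives no uniform rate.
\end{remark}

\section{The Number of Trajectories}

The order of the number of nodes needed for a given accuracy depends on $q$. The order of the logarithm of the number of trajectories does not.

\begin{theorem}\label{entropy}
Let Conditions 2.A--2.C hold, and let $1<q<\infty$ and $0<\varepsilon\le1$. There are at most $\exp(C\varepsilon^{-2})$ trajectories in $\X^*(\mu)$ which form an $\varepsilon$-net for $\X(\mu)$ in $L_p(\mu)$. Conversely, for every sufficiently small $\varepsilon$ there is an elementary system for which every $\varepsilon$-net for $\X(\mu)$ has at least $\exp(c\varepsilon^{-2})$ elements.
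\end{theorem}

\begin{proof}
For the upper bound we use Maurey's empirical method \cite{pis}. Apply Proposition \ref{lin} with $\nu=\mu$, and let $C_1$ bound the norms $\|\varphi\|_{Q,\omega}$. Let $\tilde\omega$ be the product of $\omega$ and the uniform measure on $\{-1,1\}$. If $\varphi$ represents $y\in\mathcal Y(\mu)$, put
\[
\phi_y(z,\sigma)=\frac{2\max\{\sigma\varphi(z),0\}}{C_1}+1-\frac{\|\varphi\|_{1,\omega}}{C_1},\qquad z\in Z,\ \sigma=\pm1 .
\]
This is a probability density with $\|\phi_y\|_{Q,\tilde\omega}\le3$. With $a=(a_1,\dots,a_n)$ we have $y=\int C_1\sigma\,a(\cdot,z)\,\phi_y\,d\tilde\omega$.

For $L$ points $(z_l,\sigma_l)$ put $\tilde y=\frac{C_1}L\sum_l\sigma_la(\cdot,z_l)$. If the points are drawn independently with density $\phi_y$, then Hoeffding's inequality at each $\xi$ gives $\E\|\tilde y-y\|_{p,\mu}\le C_2L^{-1/2}$. So the event $\mathcal E_y=\{\|\tilde y-y\|_{p,\mu}\le2C_2L^{-1/2}\}$ has probability at least $1/2$. By H\"older's inequality,
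\[
\tfrac12\le3^L\big(\tilde\omega^{\otimes L}(\mathcal E_y)\big)^{1/P}.
\]
Functions $y$ at mutual distances greater than $4C_2L^{-1/2}$ have disjoint events $\mathcal E_y$. Hence there are at most $(2\cdot3^L)^P$ of them. Take $L$ of order $\varepsilon^{-2}$. By (\ref{incl}) and the Lipschitz property of $\Phi$, a maximal $\varepsilon/2$-separated subset of $\X(\mu)$ has at most $\exp(C\varepsilon^{-2})$ elements. By Proposition \ref{rob}, each of them lies within $\varepsilon/2$ of an element of $\X^*(\mu)$.

For the lower bound let $D$ be a power of $2$, and let $H$ be a Hadamard matrix of order $D$. Divide $[0,1]$ into $D$ equal cells and identify vectors of $\R^D$ with step functions. Put $K_1=0$, and put $K_2(\xi,s)=H_{ab}$ when $\xi$ is in cell $a$ and $s$ is in cell $b$. For $z\in\{-1,1\}^D$, the control $c_1D^{-1/2}H^Tz$ generates the trajectory $c_1D^{-1/2}z$. By the inequalities of Khintchine and Markov, there is $c_1=c_1(q)>0$ for which at least half of these controls are admissible.

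A Hamming ball of radius $D/4$ contains at most $2^De^{-D/8}$ sign vectors. So there are at least $\frac12e^{D/8}$ trajectories whose mutual distances in $L_1$, and hence in $L_p$, exceed $\frac12c_1D^{-1/2}$. It remains to take the largest $D$ for which this number is at least $2\varepsilon$.
\end{proof}

\end{document}
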